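# On the Independence Needed by Random Codes for the Less Noisy Adversarial Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the binary adversarial wiretap channel, an adversary reads a fraction $r$ of the codeword bits and then flips a fraction $p\in(0,1/2)$. Suppose that $\Delta=1-H_2(p)-r$ is positive. Ruzomberka, Nikbakht, Brinton and Poor showed that random pseudolinear codes, whose codewords are $k$-wise independent, come within any $\epsilon<\Delta$ of capacity when $k$ is of order $1/\epsilon$. They asked whether such a bound on $k$ is needed.

We determine, up to a factor depending only on $p$, how large $k$ must be for $k$-wise independence alone to guarantee a good code. At every rate strictly between $r$ and $1-H_2(p)$, the answer is $\Theta(1/\Delta)$. Our main result is the lower bound. For an explicit $c(p)>0$ and $2\le k\le c(p)/\Delta$, there is an exactly $k$-wise independent ensemble in which *every* code has error probability close to one under *every* decoder. Conversely, every $k$-wise independent ensemble with $k\ge8/\Delta$ is good, however small $\epsilon$ is. The lower bound concerns general ensembles, not the particular pseudolinear one. Its proof cancels the low-order correlations of a planted structure by adding a small fraction of further points.

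## I. Introduction

A standard way to derandomize a random code is to require only that every $k$ codewords be independent. It is then natural to ask how small $k$ can be. For the binary symmetric channel, $k=2$ suffices. In this article, we study the question for errors chosen by an adversary who sees part of the codeword.

On the binary adversarial wiretap channel $\mathrm{AWTC}_{p,r}$, a computationally unbounded adversary reads $rn$ bits of an $n$-bit codeword and then flips up to $pn$ bits. We work in the *less noisy region*, where
$$\Delta\triangleq 1-H_2(p)-r>0 .$$
There, fully random codes achieve the capacity $1-H_2(p)$ under the average error criterion [3], [4].

Ruzomberka, Nikbakht, Brinton and Poor [1] obtained the same conclusion for random pseudolinear codes. At rate $1-H_2(p)-\epsilon$, with $0<\epsilon<\Delta$, their theorem requires
$$\lfloor k/2\rfloor>2\,(1+H_2(p)+r)/\epsilon. \tag{1}$$
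They leave open whether this requirement is necessary in some sense. They also point out that their proof uses the linear structure of the code in addition to its independence. We address both points.

### A. $k$-Wise Independent Codes

An *ensemble* is a probability distribution on codes of a given length and rate. It is *$k$-wise independent* if the codewords of any $k$ distinct messages are independent and uniform on $\{0,1\}^n$.

A random coset of a random linear code is $3$-wise independent. The pseudolinear codes of Guruswami and Indyk [5] are $k$-wise independent, apart from the zero message, and use $O(kn^2)$ random bits. Evaluating a random polynomial of degree less than $k$ over $\mathbb F_{2^n}$ gives a $k$-wise independent ensemble with $kn$ random bits [6].

### B. Results

Let
$$\zeta(p)\triangleq H_2\big(2p(1-p)\big)-H_2(p),$$
which is positive for $p\in(0,1/2)$. Both results below assume $p\in(0,1/2)$, a rate $R$ with $r<R<1-H_2(p)$, and large $n$.

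**Theorem A** (Informal Version of Theorem 1). *If $2\le k\le(1-r)\zeta(p)/(9\Delta)$, then there is a $k$-wise independent ensemble in which every code has average error probability $1-o(1)$ on the $\mathrm{AWTC}_{p,r}$, whatever the decoder.*

**Theorem B** (Informal Version of Theorem 2). *If $k\ge8/\Delta$, then a code drawn from any $k$-wise independent ensemble has, with high probability, exponentially small average error probability under min-distance decoding.*

Fix $p$ and let $r$ increase to $1-H_2(p)$. The independence needed then grows as $1/\Delta$, so no fixed $k$ suffices throughout the less noisy region. When $\epsilon$ is a fixed fraction of $\Delta$, no argument based only on $k$-wise independence can improve the order of (1). This holds even if the argument need only find one good code in the ensemble and may choose any decoder.

When $\epsilon$ is much smaller than $\Delta$, Theorem B improves (1), and it needs no linear structure. For example, the polynomial ensemble reaches every rate in $(r,1-H_2(p))$ with $O(n/\Delta)$ random bits.

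Theorem A is nontrivial only when $\Delta$ is small in terms of $p$. It does not say that pseudolinear codes with a uniform generator matrix need large $k$. A particular ensemble may do better through properties other than $k$-wise independence.

### C. Related Work & Discussion

The closest works are [1] and its companion [2], which adds semantic secrecy. Both give sufficient conditions on $k$. The only earlier obstruction to reliability that we know is the failure of linear codes [7], which gives no lower bound beyond $k=3$. Lower bounds for arbitrary $k$-wise independent distributions have been studied for hashing [8] and random graphs [9], and we pose our question in the same way.

The main tool in our proof is a completion lemma (Lemma 1). It is related to the problem of realizing a point process with prescribed correlation functions. Kuna, Lebowitz and Speer [10] give realizations at low density, where the total correlation at a point is bounded. In our setting each point has exponentially many correlated partners, and the planted structure must survive in the realization.

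We control the correlations in operator norms, adapting the idea of Mingo and Speicher [11] of reading a graph of matrices as a product of operators. The moment expansion for Poisson processes that we use is standard [12]. The final passage to exact independence (Lemma 2) is a local variant of the Fourier correction of Alon, Goldreich and Mansour [13]. The proof of Theorem B starts from the confusability criterion and forest counting of [1], and uses the moment methods of [14], [15].

Our two bounds differ by a factor depending on $p$, and we do not determine the optimal constant.

## II. Preliminaries and Formal Results

### A. Notation

Addition of binary strings is bitwise modulo 2, and $\mathcal B$ is the Hamming ball of radius $pn$ around $0\in\{0,1\}^n$. The parameters $p,r,R,k$ are fixed while $n\to\infty$. We write $M=2^{\lfloor Rn\rfloor}$ and $\ell=\lfloor rn\rfloor$.

A quantity is *negligible* if it is $O(2^{-an})$ for every fixed $a$. Densities on finite sets are taken with respect to the uniform distribution. A *test function* on a finite set is a function with values in $[-1,1]$ and mean zero.

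### B. Coding Scheme

*Encoding:* A code is a list $\mathcal C=(X(u))_{u\in[M]}$ of words in $\{0,1\}^n$. Alice sends the codeword of a uniformly random message.

*Model of the AWTC:* The adversary knows $\mathcal C$. It chooses a set $\mathcal Z$ of $\ell$ coordinates, reads the codeword on $\mathcal Z$, and adds an error $e\in\mathcal B$ that depends on what it read. Both choices may be randomized.

*Decoding:* Bob applies a decoder $\varphi$, which may depend on $\mathcal C$, to the received word. Let $P_{\rm error}(\mathcal C,\varphi)$ be the largest probability of a wrong decision that an adversary can cause.

**Theorem 1.** *Let $p\in(0,1/2)$, $0\le r<R<1-H_2(p)$ and $\delta\in(0,1)$. Let $k$ be an integer with*
$$2\le k\le\frac{(1-r)\,\zeta(p)}{9\Delta}.$$
*For all large $n$, there is a $k$-wise independent ensemble such that $P_{\rm error}(\mathcal C,\varphi)\ge1-\delta$ for every code $\mathcal C$ in its support and every decoder $\varphi$. The adversary can be taken to be deterministic and to read the first $\ell$ bits.*

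**Theorem 2.** *Let $p\in(0,1/2)$, $0\le r<R<1-H_2(p)$ and $k\ge4\lfloor2/\Delta\rfloor$. Let $\varphi$ be the min-distance decoder. There is $\gamma>0$ such that, for all large $n$, a code drawn from any $k$-wise independent ensemble satisfies $P_{\rm error}(\mathcal C,\varphi)\le2^{-\gamma n}$ with probability at least $1-2^{-\gamma n}$.*

Let $k^*$ be the least $k\ge2$ such that $P_{\rm error}\to0$ in probability for every sequence of $k$-wise independent ensembles of rate $R$. Since $1-r>H_2(p)$, the two theorems give
$$\frac{H_2(p)\,\zeta(p)}{9\Delta}<k^*\le\frac8\Delta\qquad\text{whenever } r<R<1-H_2(p).$$
These bounds hold whether $k^*$ is defined by the min-distance decoder or by the best decoder.

### C. Completion Lemmas

The first lemma says that many copies of a correlated *cluster* can be hidden in a slightly longer sequence that is almost $k$-wise independent.

**Lemma 1.** *Fix $k\ge2$, $\eta\in(0,1)$ and $\gamma,C>0$, and let $n$ be large in terms of these constants. Let $\Omega$ be a finite set and $G\ge k$ an integer. Let $V$ satisfy $2^{\gamma n}G\le V\le2^n$, with $V'=(1+7\eta)V$ an integer.*

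*Let $Y=(Y_1,\dots,Y_G)$ be random, with each $Y_v$ uniform on $\Omega$. For nonempty $A\subseteq[G]$, let $\rho_A$ be the density of $(Y_v)_{v\in A}$ and put*
$$\sigma_A=V^{1-|A|}\max\rho_A .$$
*Suppose that*

*(i) for at least $\eta G$ indices $v$, the entry $Y_v$ is independent of the rest of $Y$, and*

*(ii)* $\displaystyle\sum_{\substack{U\subseteq[G]\\2\le|U|\le k}}\ \max_{\substack{A\cup B=U\\|A|\ge2,\ |B|\ge1}}\sqrt{\sigma_A\sigma_B}\le2^{-\gamma n}$.

*Then there is a randomized map from a sequence of independent copies of $Y$ to a sequence $T\in\Omega^{V'}$ with the following properties.*

*(a) For $1\le d\le k$, distinct $i_1,\dots,i_d$ and test functions $\phi_1,\dots,\phi_d$, we have $|\mathbb E\prod_j\phi_j(T_{i_j})|\le2^{-Cn}$.*

*(b) Except with probability at most $2^{-Cn}$, the entries of the first $\lceil(1-\eta)V/G\rceil$ copies all appear in $T$, at distinct positions.*

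The second lemma makes the independence exact while changing at most $k$ codewords. Let $\Xi$ be the set of $\xi\in(\{0,1\}^n)^M$ that have between $1$ and $k$ nonzero entries. Put $\chi_\xi(\mathcal C)=(-1)^{\sum_u\langle\xi_u,X(u)\rangle}$. An ensemble is $k$-wise independent exactly when $\mathbb E\chi_\xi=0$ for all $\xi\in\Xi$.

**Lemma 2.** *Suppose that a random code $\mathcal C$ satisfies $|\mathbb E\chi_\xi(\mathcal C)|\le1/(|\Xi|+2^k)$ for all $\xi\in\Xi$. Then it can be coupled with a $k$-wise independent code that always differs from it in at most $k$ codewords.*

The lemmas are proved in Appendices A and B.

## III. Proof of Theorem 1

### A. Overview of Proof of Theorem 1

Call the first $\ell$ bits of a codeword its *prefix* and the other $m=n-\ell$ bits its *suffix*. The messages with a given prefix form a *bin*, of size about $2^{(R-r)n}$. A deterministic adversary that reads the prefix must use one error for the whole bin. We build the code so that these errors send most codewords, $L$ at a time, to a common received word.

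- The adversary moves each prefix to a nearby word of a covering code. Large groups of bins then have the same received prefix.
- Within a group, we identify bins with vertices of $L$-uniform hypergraphs that have no short cycles. Vertex $v$ gets a random suffix error $e_v$. Edge $E$ gets a random word $y_E$ and places the suffix $y_E+e_v$ in each of its bins $v$. Adding $e_v$ sends all these suffixes to $y_E$.
- Any $k$ vertices span a forest. In the quantity $\sigma_A$ of Lemma 1, each forest edge costs a factor of about $2^{\Delta n}$. The first edge also gains a factor of about $2^{-\zeta(p)m}$, because a sum of two errors has more entropy than one error. Hence Lemma 1 applies when $k\Delta$ is small compared with $(1-r)\zeta(p)$.
- We condition on the success of the construction and apply Lemma 2.

### B. Detailed Proof of Theorem 1

*Parameters.* Write $\zeta=\zeta(p)$. Since $\zeta<1-H_2(p)$, the hypothesis on $k$ forces $r>0$. Set
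$$\eta=\delta/14,\qquad L=\lceil1/\eta\rceil,\qquad N=\lfloor(1-\eta)M2^{-\ell}\rfloor,\qquad G=N^k .$$

By the usual random covering argument, there is a set $\mathcal W\subseteq\{0,1\}^\ell$ of size $2^{(1-H_2(p))\ell+o(n)}$ and a map $\pi:\{0,1\}^\ell\to\mathcal W$ that changes at most $p\ell$ bits. Put
$$V'=\Big\lfloor\frac{2^\ell}{n|\mathcal W|}\Big\rfloor=2^{rH_2(p)n+o(n)},\qquad V=\frac{V'}{1+7\eta}.$$
Split each fiber of $\pi$ into *groups* of exactly $V'$ prefixes, leaving fewer than $V'$ over. At most a fraction $1/n$ of all prefixes is left over.

Let $S\subseteq\{0,1\}^m$ be the set of words of weight $\lfloor pm\rfloor$. Call $d\in\{0,1\}^m$ *typical* if its weight $|d|$ is within $m^{2/3}$ of $2p(1-p)m$. For independent uniform $e,e'\in S$, Chebyshev's inequality shows that $e+e'$ is typical with probability $1-o(1)$. The law of $e+e'$ is invariant under coordinate permutations. Hence, for typical $d$,
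$$\mathbb P(e+e'=d)\le\frac{\theta}{|S|},\qquad\text{where}\quad\theta\triangleq|S|\max_{d\text{ typical}}\binom m{|d|}^{-1}=2^{-(1-r)\zeta n+o(n)}. \tag{2}$$

Finally, put
$$\Lambda=\frac{2^m}{|S|\,V},\qquad\tau=2^k\theta\Lambda^k .$$
Since $(1-r)(1-H_2(p))-rH_2(p)=\Delta$, we have $\Lambda=2^{\Delta n+o(n)}\ge1$. The definition of $\theta$ gives $\theta\Lambda V\ge1$. Also, $R-r<\Delta$ and the hypothesis on $k$ give $8k(R-r)+k\Delta<(1-r)\zeta$. Therefore
$$\frac1V\le\tau\qquad\text{and}\qquad G^8\tau\le2^{-\Omega(n)}. \tag{3}$$

*The hypergraph.* A cycle of length $j\ge2$ in a hypergraph is a cycle of length $2j$ in its vertex–edge incidence graph. We use the standard greedy construction of large girth.

**Lemma 3.** *There is an $L$-uniform hypergraph $\Gamma$ on $[G]$ with maximum degree at most $N$, no cycle of length at most $k$, at least $\eta G$ isolated vertices, and at least $(1-\eta-o(1))G$ vertices of degree $N$.*

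*Proof.* Set aside $\lceil\eta G\rceil$ vertices. While $L$ of the other vertices have degree less than $N$ and pairwise distance at least $k$, add them as an edge. This never creates a cycle of length at most $k$.

When the process stops, the unsaturated vertices that were not set aside are covered by fewer than $L$ balls of radius $k-1$. Their number is at most $L(LN)^{k-1}=o(G)$. ∎

*The cluster.* Let $\Omega=(\{0,1\}^m)^N$. Each vertex $v$ of $\Gamma$ has $N$ *slots*, whose contents will form $Y_v\in\Omega$. Give each edge containing $v$ its own slot at $v$.

Draw independent uniform errors $e_v\in S$. Call an edge $E$ *active* if $e_v+e_{v'}$ is typical for all distinct $v,v'\in E$. For each active $E$, draw an independent uniform $y_E\in\{0,1\}^m$, and for each $v\in E$ write $y_E+e_v$ in the slot of $E$ at $v$. We call these slots active too. Fill all other slots independently and uniformly.

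Each $Y_v$ is uniform on $\Omega$, and the isolated vertices give condition (i) of Lemma 1. The expected fraction of active slots is at least $1-\eta-o(1)$.

For $A\subseteq[G]$, join two vertices of $A$ if they lie in a common edge of $\Gamma$. Let $s(A)$ be the number of components of the resulting graph.

**Lemma 4.** *If $1\le|A|\le k$, then $\sigma_A\le V^{1-s(A)}$. If also $|A|\ge2$, then $\sigma_A\le\tau$.*

*Proof.* Replace each trace $E\cap A$ of size at least two by a star on its vertices. As $\Gamma$ has no cycle of length at most $k$, the result is a forest with $t=|A|-s(A)$ edges. If $t=0$, then $\rho_A=1$, and both claims follow from (3). Assume $t\ge1$.

Fix values for all slots at vertices of $A$. For a forest edge $vv'$ coming from $E$, let $d_{vv'}$ be the sum of the values in the slots of $E$ at $v$ and $v'$. Given all the errors, the density at these values is
$$\prod_{vv'\in F}2^m\,\mathbf 1\{e_v+e_{v'}=d_{vv'}\},$$
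where $F$ is the set of forest edges that come from active edges. We bound $\rho_A$ by summing over the at most $2^k$ possibilities for $F$.

A nonempty $F$ contributes only if all its words $d_{vv'}$ are typical. Order its edges so that each contains a vertex not in any earlier edge. The first equation has probability at most $\theta/|S|$ by (2). Each later equation has conditional probability at most $1/|S|$. So $F$ contributes at most $\theta(\Lambda V)^t$.

The empty set contributes at most $1\le\theta(\Lambda V)^t$. Hence
$$\sigma_A\le2^k\theta(\Lambda V)^tV^{1-|A|}\le\tau V^{1-s(A)},$$
and $\tau\le1$ gives both claims. ∎

**Lemma 5.** *The cluster $Y$ satisfies the hypotheses of Lemma 1 for some fixed $\gamma>0$.*

*Proof.* If $A\cup B=U$, then $s(A)+s(B)\ge s(U)$. By Lemma 4, a set $U$ with $s$ components therefore contributes at most $\min\{\sqrt\tau,\,V^{1-s/2}\}$ to the sum in (ii). The number of such sets of size at most $k$ is $O(G^s(LN)^{k-s})=O(G^{s+1})$.

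The sets with $s\le2$ contribute $O(G^3\sqrt\tau)$ in total. By (3) we have $G\le\sqrt V$, so each $s\ge3$ contributes
$$O\big(G^3(G/\sqrt V)^{s-2}\big)=O(G^4/\sqrt V)=O(G^4\sqrt\tau).$$
By (3), the whole sum and the ratio $G/V$ are both at most $2^{-\Omega(n)}$. ∎

*The ensemble.* Draw the $M$ prefixes independently and uniformly. Independently for each group, apply Lemma 1 with $C=4k$. This gives entries $T_z\in\Omega$ indexed by the prefixes $z$ of the group. For $i\le N$, the $i$th message of bin $z$, if it exists, takes the $i$th slot of $T_z$ as its suffix. All remaining messages take independent uniform suffixes.

We claim that $|\mathbb E\chi_\xi|\le2^{-4kn}$ for all $\xi\in\Xi$. If $\xi$ vanishes on all suffixes, the expectation is zero. Otherwise, condition on the prefixes. Up to sign, $\chi_\xi$ is then a product of independent factors, one for each group and one for each remaining message. Some factor is nontrivial. A nontrivial message factor has mean zero. A nontrivial group factor is a product of nontrivial characters of at most $k$ entries $T_z$, so Lemma 1(a) applies.

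Call the construction *successful* if

1. every bin has at least $N$ messages,
2. the event in Lemma 1(b) holds in every group, and
3. in every group, at least a fraction $1-2\eta$ of the slots of the first $\lceil(1-\eta)V/G\rceil$ copies are active.

Both $N$ and $V/G$ are exponentially large. By the Chernoff and Hoeffding bounds, conditions 1 and 3 fail with negligible probability. Condition 2 fails with probability at most $2^{n-4kn}$.

Condition on success. This changes each $\mathbb E\chi_\xi$ by at most twice the failure probability, so afterwards $|\mathbb E\chi_\xi|\le2^{-3kn}$. Since $|\Xi|\le(M2^n)^k\le2^{2kn}$, Lemma 2 applies. We obtain a $k$-wise independent ensemble, each of whose codes differs from a successful code in at most $k$ codewords.

*The attack.* Fix a code in this ensemble and a successful outcome from which it arises. On reading the prefix $z$, the adversary changes it to $\pi(z)$. If position $z$ holds vertex $v$ of one of the copies in condition 2, it also adds that copy's error $e_v$ to the suffix. It flips at most $p\ell+pm=pn$ bits.

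In the successful code, the $L$ messages in the slots of an active edge $E$ are all received as the same word $(\pi(z),y_E)$. The fraction of messages in such slots is at least
$$(1-o(1))\,\frac{(1-\eta)^2(1-2\eta)}{1+7\eta}\ge1-12\eta .$$
After allowing for the $k$ changed codewords, the number of distinct received words is at most
$$M/L+12\eta M+k\le\delta M .$$
Any decoder is therefore correct with probability at most $\delta$. This proves Theorem 1. ∎

## IV. Proof of Theorem 2

Put $t=\lfloor2/\Delta\rfloor$ and $\epsilon=1-H_2(p)-R$, and set
$$N_0=M2^{-\ell},\qquad b=|\mathcal B|2^{-n},\qquad\alpha=2^{-\epsilon n}.$$
Then $Mb\le\alpha$, and $N_0$ is within a factor of two of $2^{(\Delta-\epsilon)n}$.

Fix a read set $\mathcal Z$, an observation $z$ and an error $e\in\mathcal B$. An *arc* is an ordered pair $a=(u,u')$ of distinct messages, with *tail* $u$. Let
$$I_a=\mathbf 1\{X(u)|_{\mathcal Z}=z\text{ and }X(u)+X(u')+e\in\mathcal B\},$$
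so that $\mathbb EI_a=2^{-\ell}b$. Following [1], call $u$ *confused* if $I_{(u,u')}=1$ for some $u'$. Let $D$ be the number of confused messages.

**Lemma 6.** *Suppose that the arcs $a_1,\dots,a_{2t}$ span $v$ vertices and form $s$ components, ignoring directions. For every $F\subseteq[2t]$,*
$$(2^{-\ell}b)^{2t-|F|}\ \mathbb E\prod_{i\in F}I_{a_i}\le2^{-\ell s}b^{v-s}.$$

*Proof.* The $v\le4t$ codewords are independent, so it suffices to treat one component. Suppose it has $v'$ vertices, and take a spanning forest of its arcs indexed by $F$. If this forest has $f$ arcs, then at least $v'-1-f$ arcs of the component lie outside $F$. Each of these supplies a factor $2^{-\ell}b$, which settles the case $f=0$.

If $f\ge1$, root one tree at the tail of one of its arcs and expose the codewords along the forest. That root has the required observation with probability $2^{-\ell}$. Each forest arc meets its distance condition with conditional probability $b$. The total is at most $2^{-\ell}b^{v'-1}$. ∎

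There are $O(M^v)$ sequences with given $v$ and $s$. Summed over them, the bound of Lemma 6 is
$$O(N_0^s\alpha^{v-s}). \tag{4}$$

**Lemma 7.** *If $\delta\ge\max\{\alpha,4t/N_0\}$, then $\mathbb P(D>2\delta N_0)=O(\delta^{-2t}2^{-t\Delta n})$.*

*Proof.* First suppose that $\epsilon\le\Delta/2$, so that $N_0\alpha\ge1/2$. Let $W=\sum_aI_a$. Then $D\le W$ and $\mathbb EW\le\delta N_0$.

Expand $\mathbb E(W-\mathbb EW)^{2t}$ over sequences of $2t$ arcs. A term vanishes if one arc shares no vertex with the others. The remaining terms have $s\le t$ and $v\ge2s$. By Lemma 6 and (4), the moment is $O((N_0\alpha)^t)$. Markov's inequality gives the bound $O(\delta^{-2t}(\alpha/N_0)^t)$, as required.

Now suppose that $\epsilon>\Delta/2$. If $D>2\delta N_0$, choose $2t$ arcs with $I_a=1$ in turn, each with a tail that lies in no earlier arc. There are at least $(\delta N_0)^{2t}$ ways to do so, and each gives a forest. A forest has $v-s=2t$ and $s\le2t$. By (4), the expected number of forest sequences with all indicators equal to one is $O((N_0\alpha)^{2t})$. Markov's inequality gives $O((\alpha/\delta)^{2t})$, which suffices. ∎

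There are at most $2^{(1+r+H_2(p))n}=2^{(2-\Delta)n}$ triples $(\mathcal Z,z,e)$, and $t\Delta>2-\Delta$. Take $\delta=2^{-\gamma'n}$ for a small fixed $\gamma'>0$. By Lemma 7 and a union bound, $D\le2\delta N_0$ for all triples with probability $1-2^{-\Omega(n)}$.

The min-distance decoder can err only on a confused message. A deterministic adversary therefore causes at most $2^\ell\cdot2\delta N_0=2\delta M$ messages to be decoded wrongly. A randomized adversary is a mixture of deterministic ones, so Theorem 2 follows. ∎

## Appendix A: Proof of Lemma 1

We begin with a Poisson number of copies of $Y$. We then add points whose intensity depends on these copies and cancels their pair correlations. The remaining correlations are exponentially small in a suitable norm, and each further batch of points squares that norm. Implied constants do not depend on $\Omega,G,V$ or $Y$.

### 1. Norms of kernels

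Let $\lambda$ be the uniform measure on $\Omega$ of total mass $V$. Integrals over $\Omega$, and the associated $L^2$ norms, use $\lambda$ in each variable.

A *kernel* is a real function $f$ on $\Omega^J$, where $J$ is a finite set of variables. For nonempty $A,B$ with $A\cup B=J$, define
$$\|f\|_{A,B}=\sup\Big\{\Big|\int f(x_J)\,a(x_A)\,b(x_B)\Big|:\ \|a\|_2,\|b\|_2\le1\Big\}.$$
Equivalently, fix $x_{A\cap B}$, view $f$ as an operator from functions of $x_{A\setminus B}$ to functions of $x_{B\setminus A}$, and take the largest operator norm that arises.

Let $\|f\|$ be the maximum over all such $A,B$. Let $\|f\|_\circ$ be the maximum over those with $A\cap B\ne\emptyset$. Taking $A=B=J$ shows that $\max|f|\le\|f\|_\circ$. *Centering* a variable, that is, subtracting the average over it, at most doubles each norm $\|f\|_{A,B}$.

**Claim 1.** *Let $f_1,\dots,f_t$ be kernels on variable sets $J_1,\dots,J_t$ whose intersection graph is connected. Let $O\subseteq\bigcup_iJ_i$ meet every $J_i$ and contain every variable that lies in only one $J_i$. Let $F$ be the integral of $\prod_if_i$ over the variables outside $O$. Then*
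$$\|F\|\le\prod_i\|f_i\|.$$
*If some variable lies in at least three of the sets $O,J_1,\dots,J_t$, then*
$$\|F\|\le\max_i\ \|f_i\|_\circ\prod_{i'\ne i}\|f_{i'}\|.$$

*Proof.* Fix nonempty $A,B$ with $A\cup B=O$. Let $I_A$ and $I_B$ be the sets of indices $i$ for which $J_i$ meets $A$ and $B$, respectively. They are nonempty and cover $[t]$.

Reorder the kernels, using distance in the intersection graph. First list the indices outside $I_B$, by decreasing distance from $I_B$. Next list $I_A\cap I_B$. Last list the indices outside $I_A$, by increasing distance from $I_A$. Put $J_0=A$ and $J_{t+1}=B$. Every $J_i$ with $1\le i\le t$ now meets both an earlier set and a later set.

Let $D_i=(J_0\cup\dots\cup J_i)\cap(J_{i+1}\cup\dots\cup J_{t+1})$, so that $D_0=A$ and $D_t=B$. The sets $A_i=J_i\cap D_{i-1}$ and $B_i=J_i\cap D_i$ are nonempty. Their union is $J_i$, because every variable occurs in at least two of $J_0,\dots,J_{t+1}$.

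Multiplying by $f_i$ and integrating over $D_{i-1}\setminus D_i$ is an operator from $L^2(\Omega^{D_{i-1}})$ to $L^2(\Omega^{D_i})$. Its norm is at most $\|f_i\|_{A_i,B_i}$. The composition of these operators has bilinear form $(a,b)\mapsto\int Fab$, which gives the first bound.

If a variable occurs in three of $J_0,\dots,J_{t+1}$, let $J_i$ be the middle one. Then the variable lies in $A_i\cap B_i$, which gives the second bound. ∎

### 2. Generating series

For a random finite list $\Pi$ of points of $\Omega$ and a test function $\phi$, put
$$\Psi_\Pi(\phi)=\mathbb E\prod_{x\in\Pi}(1+\phi(x)).$$
We treat such expressions as formal power series in $\phi$ and ignore degrees above $k$. The series of independent lists multiply under concatenation. A Poisson process with intensity $g\lambda$ has series $\exp\int g\phi$.

Call a series *$\beta$-small* if, on test functions, it equals $\sum_{j=2}^k\int f_j\,\phi^{\otimes j}$ with all $\|f_j\|\le\beta$.

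Let $w$ be a real function on $\Omega$ determined by $\Pi$. Call $(\Pi,w)$ *admissible* if, for every fixed even $q$,
$$\mathbb E|\Pi|^q=O(2^{qn})\qquad\text{and}\qquad\max_x\mathbb E\,w(x)^q=O(2^{-\gamma qn}).$$
To such a pair we attach the series
$$\Phi_{\Pi,w}(\phi)=\mathbb E\Big[\prod_{x\in\Pi}(1+\phi(x))\ \exp\!\int\phi w\Big].$$

**Claim 2.** *Let $(\Pi,w)$ be admissible, let $c>0$ be fixed, and let $\bar w$ be $w$ clipped to $[-c,c]$. Form $\Pi^+$ by appending points that, given $\Pi$, form a Poisson process of intensity $(c+\bar w)\lambda$. In each degree $d\le k$, the series $\Psi_{\Pi^+}$ and $\Phi_{\Pi,w}$ are $O(2^{dn})$ and differ negligibly, uniformly over test functions.*

*Proof.* Since $\int\phi=0$, we have $\Psi_{\Pi^+}=\Phi_{\Pi,\bar w}$. The degree $d$ part of $\Phi_{\Pi,w}$ is
$$\sum_{i=0}^d\frac1{i!}\,\mathbb E\Big[P_{d-i}\Big(\int\phi w\Big)^i\Big],$$
where $P_j$ is the $j$th elementary symmetric polynomial in the values of $\phi$ on $\Pi$. Note that $|P_j|\le|\Pi|^j$.

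For fixed $q$, the random variables $|\Pi|$ and $\int|w|$ have $L^q(\mathbb P)$ norm $O(2^n)$. For every fixed $s\ge1$ we have $|w-\bar w|\le c^{1-s}|w|^s$. So $\int|w-\bar w|$ has negligible $L^q(\mathbb P)$ norm. Hölder's inequality completes the proof. ∎

### 3. Cancelling the pair correlations

Let $\Pi_0$ be the concatenation of the first $\mathrm{Poisson}(V/G)$ copies of $Y$. For any function $\psi$,
$$\log\mathbb E\prod_{x\in\Pi_0}(1+\psi(x))=\sum_{j\ge1}\int\kappa_j\,\psi^{\otimes j},\qquad\kappa_j=\frac1G\sum_{|U|=j}V^{1-j}\rho_U. \tag{5}$$
Here each $U$ is listed in increasing order, and $\kappa_1=1$.

**Claim 3.** *There is $w_0$ such that $(\Pi_0,w_0)$ is admissible and $\log\Phi_{\Pi_0,w_0}$ is $O(2^{-\gamma n})$-small.*

*Proof.* Put $\beta=2^{-\gamma n}$. Integrating $V^{1-|U|}\rho_U$ over the variables outside $A$ gives $V^{1-|A|}\rho_A\le\sigma_A$. By Cauchy–Schwarz, $\|V^{1-|U|}\rho_U\|_{A,B}\le\sqrt{\sigma_A\sigma_B}$. Condition (ii), together with $\sigma_A=1$ for singletons, now gives
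$$\|\kappa_j\|\le\beta/G\quad(3\le j\le k),\qquad\|\kappa_2\|_\circ\le\beta/G,\qquad\|\kappa_2\|\le G. \tag{6}$$

Let $K$ be $\kappa_2(x,y)+\kappa_2(y,x)$, centered in both variables. We identify kernels in two variables with integral operators. For mean-zero $\phi$, condition (i) gives
$$\langle\phi,(I+K)\phi\rangle=\frac VG\,\mathbb E\Big(\sum_v\phi(Y_v)\Big)^2\ge\eta\|\phi\|_2^2 .$$
As $K$ annihilates constants, $I+K\succeq\eta I$. Define
$$h=(I+K)^{-1/2}-I .$$
This kernel is symmetric, is centered in both variables, and has operator norm $O(1)$.

We can write $h=g_1(K)K=-K/2+Kg_2(K)K$, where $g_1$ and $g_2$ are bounded on $[\eta-1,\infty)$. Hence
$$\|h(x,\cdot)\|_2=O(\|K(x,\cdot)\|_2),\qquad|h(x,y)|\le|K(x,y)|+O\big(\|K(x,\cdot)\|_2\|K(y,\cdot)\|_2\big).$$
With (6), this yields
$$\|h\|=O(1),\qquad\|h\|_\circ=O(\beta/G). \tag{7}$$

Set $w_0(x)=\sum_{y\in\Pi_0}h(x,y)$. This is a compound Poisson sum with mean zero. For $i\ge2$, its $i$th cumulant has absolute value at most
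$$\frac VG\,\mathbb E\Big|\sum_vh(x,Y_v)\Big|^i\le G^{i-1}\int|h(x,\cdot)|^i\le(G\|h\|_\circ)^i=O(\beta^i).$$
Also $\mathbb E|\Pi_0|^q=O(V^q)$, so the pair is admissible.

Since $\int\phi w_0=\sum_{y\in\Pi_0}(h\phi)(y)$, the series $\log\Phi_{\Pi_0,w_0}$ is given by (5) with
$$\psi=(1+\phi)e^{h\phi}-1 .$$
Its linear part is $\int(\phi+h\phi)=0$. Its quadratic part is
$$\langle\phi,h\phi\rangle+\tfrac12\|h\phi\|_2^2+\tfrac12\langle(I+h)\phi,K(I+h)\phi\rangle=\tfrac12\big\langle\phi,\big[(I+h)(I+K)(I+h)-I\big]\phi\big\rangle=0 .$$

Each part of degree $d\in\{3,\dots,k\}$ is a fixed linear combination of terms
$$\int\kappa_j(y_1,\dots,y_j)\prod_{i=1}^j\phi(y_i)^{a_i}\big((h\phi)(y_i)\big)^{b_i},$$
where $a_i\in\{0,1\}$, $a_i+b_i\ge1$ and $\sum_i(a_i+b_i)=d$. The kernel of such a term is obtained by attaching $b_i$ copies of $h$ at $y_i$, each with a new free variable, and integrating over $y_i$ when $a_i=0$. We bound it with Claim 1, (6) and (7).

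- If $j=1$, apply Claim 1 to the copies of $h$. The variable $y_1$ lies in $a_1+b_1\ge3$ sets, counting $O$. The norm is $O(\|h\|_\circ)=O(\beta)$.
- If $j\ge3$, treat one $y_i$ at a time. The current kernel always has another free variable, so Claim 1 applies at each step and costs a factor $O(1)$. The norm is $O(\|\kappa_j\|)=O(\beta)$.
- If $j=2$, first treat a variable with $a_i+b_i\ge2$. It lies in at least three sets, so the result has norm $O(\|\kappa_2\|_\circ+\|\kappa_2\|\|h\|_\circ)=O(\beta)$. Treating the other variable costs a factor $O(1)$. ∎

### 4. Squaring the remaining correlations

**Claim 4.** *Let $\mathcal E$ be $\beta$-small, where $\beta=O(2^{-\gamma n})$. Let $c>0$ be fixed, and let $\Pi$ be a Poisson process of intensity $c\lambda$. There is $w$ such that $(\Pi,w)$ is admissible and $\mathcal E+\log\Phi_{\Pi,w}$ is $O(\beta^2)$-small.*

*Proof.* Write $\mathcal E=\sum_j\int f_j\phi^{\otimes j}$ and center each $f_j$ in every variable. This does not change $\mathcal E$, and $\|f_j\|=O(\beta)$ afterwards. Define
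$$w(x)=-\sum_{j=2}^kc^{1-j}\sum_{y_2,\dots,y_j}f_j(x,y_2,\dots,y_j),$$
where the inner sum runs over ordered tuples of entries at distinct positions of $\Pi$.

We use the following standard fact [12, Ch. 4]. For a Poisson process of intensity $\mu$, the expected sum of a function over ordered $i$-tuples of entries at distinct positions is its integral against $\mu^{\otimes i}$.

To find the expectation of a product of such sums, split it according to which $y$-variables of different factors use the same position. Call each such pattern, with a choice of $j$ for each factor, a *diagram*. Its contribution is the integral of the product of its kernels, with the matched variables identified.

In $\mathbb E\,w(x)^q$, a diagram vanishes by centering if some $y$-variable occurs in only one factor. Every other diagram is $O(\beta^q)$ by Claim 1 with $O=\{x\}$. Thus $(\Pi,w)$ is admissible.

For a test function $\phi$, weighting the law of $\Pi$ by $\prod_{y\in\Pi}(1+\phi(y))$ gives the Poisson law of intensity $c(1+\phi)\lambda$. Write $\mathbb E_\phi$ for expectation under this law, and put $Z=\int\phi w$. Then
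$$\Phi_{\Pi,w}=\sum_{t\ge0}\frac{\mathbb E_\phi Z^t}{t!}.$$
In $Z^t$, each factor has its own $x$-variable. The value of a diagram is the product of the values of its connected components. By the exponential formula,
$$\log\Phi_{\Pi,w}=\sum_{t\ge1}\frac{Q_t}{t!},$$
where $Q_t$ is the sum of the connected diagrams with $t$ factors.

For $t=1$, centering gives
$$Q_1=-\sum_j\int f_j(x,y_2,\dots,y_j)\,\phi(x)\prod_{i=2}^j(1+\phi(y_i))=-\mathcal E .$$

For $t\ge2$, expand each weight $1+\phi(y)$, and let $O$ be the set of variables that carry a factor $\phi$. This set contains the $t$ distinct $x$-variables. So the term has degree at least $t$, and only $t\le k$ matters. The term vanishes by centering if a variable outside $O$ occurs in just one factor. Otherwise Claim 1 bounds the norm of its kernel by $O(\beta^t)=O(\beta^2)$. There are $O(1)$ such terms. ∎

### 5. Conclusion

Choose a constant integer $s\ge1$ with $2^s\gamma\ge C+k+1$, and put $c=\eta/s$. Start from Claim 3 and apply Claim 4 $s$ times, with independent Poisson processes. We obtain independent admissible pairs $(\Pi_i,w_i)$, $0\le i\le s$, such that
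$$\sum_{i=0}^s\log\Phi_{\Pi_i,w_i}\quad\text{is}\quad O(2^{-(C+k+1)n})\text{-small}.$$
Since $V\le2^n$, every homogeneous part of this sum is $O(2^{-(C+1)n})$ on test functions. The same holds for its exponential in degrees $1,\dots,k$.

Let $\Pi^*$ be the concatenation of the lists $\Pi_i^+$ of Claim 2, generated independently. By that claim, $\Psi_{\Pi^*}$ is also $O(2^{-(C+1)n})$ in degrees $1,\dots,k$.

Except with negligible probability, $\Pi_0$ contains between $(1-\eta)V/G$ and $(1+\eta)V/G$ copies. The number of other points in $\Pi^*$ is stochastically dominated by a Poisson variable of mean $(2c+3cs)V\le5\eta V$. Hence $|\Pi^*|\le V'$ except with negligible probability. When $|\Pi^*|>V'$, replace $\Pi^*$ by the empty list. By Cauchy–Schwarz, this changes each degree of its series negligibly.

Pad the list to length $V'$ with independent uniform points, and shuffle it uniformly to obtain $T$. Property (b) holds. Padding does not change the series, because test functions have mean zero. So, for $1\le d\le k$,
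$$\binom{V'}d\,\mathbb E\prod_{i=1}^d\phi(T_i)=O(2^{-(C+1)n}).$$
The form $(\phi_1,\dots,\phi_d)\mapsto\mathbb E\prod_i\phi_i(T_i)$ is symmetric and multilinear. By the polarization identity, its maximum absolute value over test functions is at most $d^d/d!$ times that on the diagonal. As $T$ is exchangeable, this gives (a) for large $n$. ∎

## Appendix B: Proof of Lemma 2

Write $\nu(\xi)=\mathbb E\chi_\xi(\mathcal C)$. We will choose numbers $a_\xi\in[-1,1]$ for $\xi\in\Xi$. To form the new code $\mathcal C'$, pick $\xi\in\Xi$ uniformly. Replace the codewords on its support by an independent sample with joint density $1+a_\xi\chi_\xi$. This changes at most $k$ codewords.

Fix $\omega\in\Xi$. Given $\xi$, the mean of $\chi_\omega(\mathcal C')$ is

- $\nu(\omega)$, if the supports of $\xi$ and $\omega$ are disjoint;
- $a_\xi\,\nu(\omega+\xi)$, if $\omega$ agrees with $\xi$ on the support of $\xi$;
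- zero otherwise.

Therefore
$$|\Xi|\ \mathbb E\chi_\omega(\mathcal C')=a_\omega+n_\omega\,\nu(\omega)+\sum_\xi a_\xi\,\nu(\omega+\xi),$$
where $0\le n_\omega\le|\Xi|$ and the sum runs over the restrictions $\xi$ of $\omega$ to nonempty proper subsets of its support.

By induction on the size of the support, choose $a_\omega$ to make the right side zero. The sum has fewer than $2^k$ terms, so
$$|a_\omega|\le(|\Xi|+2^k)\max_{\xi\in\Xi}|\nu(\xi)|\le1 .$$
Thus the densities are valid, and $\mathcal C'$ is $k$-wise independent. ∎

## References

[1] E. Ruzomberka, H. Nikbakht, C. G. Brinton and H. V. Poor, "On pseudolinear codes for correcting adversarial errors," arXiv:2307.05528, 2023.

[2] E. Ruzomberka, H. Nikbakht, C. G. Brinton, D. J. Love and H. V. Poor, "Derandomizing codes for the binary adversarial wiretap channel of type II," arXiv:2307.04222, 2023.

[3] C. Wang, "On the capacity of the binary adversarial wiretap channel," arXiv:1605.01330, 2016.

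[4] B. K. Dey, S. Jaggi and M. Langberg, "Sufficiently myopic adversaries are blind," *IEEE Trans. Inf. Theory*, 2019.

[5] V. Guruswami and P. Indyk, "Expander-based constructions of efficiently decodable codes," *FOCS*, 2001.

[6] A. Joffe, "On a set of almost deterministic $k$-independent random variables," *Ann. Probab.*, 1974.

[7] M. Langberg, "Oblivious communication channels and their capacity," *IEEE Trans. Inf. Theory*, 2008.

[8] M. Pătraşcu and M. Thorup, "On the $k$-independence required by linear probing and minwise independence," *ACM Trans. Algorithms*, 2016.

[9] N. Alon and A. Nussboim, "$k$-wise independent random graphs," *FOCS*, 2008.

[10] T. Kuna, J. L. Lebowitz and E. R. Speer, "Realizability of point processes," *J. Stat. Phys.*, 2007.

[11] J. A. Mingo and R. Speicher, "Sharp bounds for sums associated to graphs of matrices," *J. Funct. Anal.*, 2012.

[12] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

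[13] N. Alon, O. Goldreich and Y. Mansour, "Almost $k$-wise independence versus $k$-wise independence," *Inf. Process. Lett.*, 2003.

[14] J. P. Schmidt, A. Siegel and A. Srinivasan, "Chernoff–Hoeffding bounds for applications with limited independence," *SIAM J. Discrete Math.*, 1995.

[15] M. Bellare and J. Rompel, "Randomness-efficient oblivious sampling," *FOCS*, 1994.
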